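\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\mV{\mathcal{V}}
\def\mF{\mathcal{F}}
\def\mbR{\mathbb{R}}
\def\E{\mathbb{E}}
\def\upj{\textup{j}}
\def\Lb{\bm{L}_{\textup{b}}}
\def\A{\bm{A}}
\def\dmax{\overline{\lambda}}
\def\dmin{\underline{\lambda}}
\def\reff{r^{\textup{eff}}}
\def\ssum{\sum\nolimits}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A Sharp Consensusability Threshold for Multi-Agent Systems With Many Weak, Randomly Delayed Links: An Entropy-Constrained Signed Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Average consensus is studied on undirected, positively weighted networks made of a connected, nearly delay-free backbone and slow links whose constant delays are drawn independently.
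Existing signed Laplacian tests count every long-delay link as fully antagonistic.
We show that, when the slow links are individually weak relative to the backbone, the antagonism that actually occurs is limited by entropy budgets equal to the logarithms of the normalized mean delays.
The budgets define a family of signed Laplacians and an index $\Gamma$, which is below one exactly when every member of the family is positive semi-definite with a simple zero eigenvalue.
For convex delay densities with arbitrary means, $\Gamma\leq1-\varepsilon$ implies consensus with high probability.
For densities of bounded variation whose means are long and occupy boundedly many scales, $\Gamma\geq1+\varepsilon$ implies divergence with high probability.
The resulting critical delay is estimated by extended effective resistances and is evaluated for regular networks with an expander backbone.
For example, on a complete network of $n$ agents where a suitable third of the links is delay-free, identical delays destroy consensus at about $3.63/n$, whereas independent exponential or uniform delays do so at a mean of about $e^{0.179n}$.
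\end{abstract}

\section{Introduction}
Agents that average their states over a network rarely use links of equal quality.
Some links respond almost instantly, while others have latencies that are long, unequal, and known only statistically.
If both ends of a link act on equally old data, the average is conserved, but the disagreement may grow.
A basic question is how much delay a given topology can absorb before consensusability is lost.

For one known delay profile, the question can be answered by computing characteristic roots.
Structural answers have mostly come from frequency-domain arguments.
Those closest to this paper fall into three groups.

1) Worst case over bounded delays.
Let $\dmax$ be the largest Laplacian eigenvalue.
The margin $\pi/(2\dmax)$ was found for identical delays in \cite{olfati} and for heterogeneous delays with a common bound in \cite{bliman}.

2) Worst case over unbounded delays.
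Give each delayed link the negative of its weight.
By \cite[Theorem 7]{bliman}, consensus holds for all values of the delays if the resulting signed Laplacian is positive definite on the disagreement space, and only if it is positive semi-definite (PSD).
Song \emph{et al.} \cite{song} recently joined this test to the first one.
Their delay-embedded signed Laplacian lets a link pass from cooperative to antagonistic as its delay grows, with full antagonism from $\pi/\dmax$ onward.
They also note that an infinitely delayed link is effectively absent, so that the negative weight is a cautious choice.
On the other hand, rationally independent delays, scaled far enough, explore all phase combinations and therefore reach the worst case \cite{hit,michiels}.
These results do not say how long heterogeneous delays must be before the worst case matters.

3) Averaged and random delays.
A spread of delays can stabilize a network \cite{atay}, and in some distributed-delay models a sufficiently dispersed law gives stability for every mean delay \cite{omi}.
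In an actual network, however, each link has a single delay, and the phases may align at an exceptional frequency.
For scalar random trigonometric sums, such peaks grow like the square root of a logarithm \cite{salem}.
The same effect limits the gain of acoustic feedback loops \cite{schroeder}.

Thus the worst-case theory can reject a network at a delay of order $1/\dmax$, while the averaged theory accepts it at every delay.
This paper locates the transition for networks whose slow links are individually weak compared with a connected, nearly delay-free backbone.
There are three contributions.

First, we introduce entropy-constrained signed Laplacians.
A slow link of weight $a_k$ receives a weight $-\rho_ka_k$, $0\leq\rho_k<1$, at an explicit cost $\Psi(\rho_k)$.
The links whose mean delay is at most $T$ share the budget $\ln(\dmax T)$.
For convex delay densities and arbitrary means, definiteness of all these Laplacians, with a margin, implies consensus with high probability (Theorem~\ref{thm-suff}).

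Second, we prove a converse.
If one of these Laplacians is indefinite, with a margin, then the system has an exponentially growing solution with high probability (Theorem~\ref{thm-nec}).
Here the densities have bounded variation, and the means are long and lie in boundedly many scales, which may be arbitrarily far apart.
Both margins can be made arbitrarily small as the links become weaker and the other size conditions are strengthened.
The criterion is therefore asymptotically necessary and sufficient.

Third, we determine the critical mean delay for a common delay law that is convex or satisfies a gain-margin condition (Theorem~\ref{thm-crit}), and relate it to the extended effective resistance of \cite{reff} (Theorem~\ref{thm-reff}).
On regular networks of degree $d\gg\ln^3n$ with an expander backbone holding a fixed fraction, below one half, of the links, it is exponential in $d$, and we find the exact exponent (Corollary~\ref{cor-reg}).

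Several ideas are borrowed.
Nested entropy constraints occur in Derrida's generalized random energy model \cite{derrida}.
The optimality of product changes of measure is the theme of nonlinear large deviations \cite{chatterjee,eldan,augeri}, and Lemma~\ref{lem-unif} is a multi-scale estimate of this type.
Lemma~\ref{lem-real} uses the classical truncated second moment method.
Lemma~\ref{lem-root} adapts the maximum principle argument that turns quasimodes into resonances \cite{tang}; see also \cite{kahan}.
Theorem~\ref{thm-reff} is a capacitary inequality in the spirit of \cite{mazya}.

Section~\ref{secformu} gives the model.
Sections~\ref{secsuff} and~\ref{secnec} prove the two directions of the criterion.
Section~\ref{seccrit} studies the critical delay, Section~\ref{seccase} works out examples, and Section~\ref{secconclu} concludes.

\section{Problem formulation}\label{secformu}
\subsection{Basic notations}
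We write $\upj$ for the imaginary unit, $\bm{x}^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $y_+=\max\{y,0\}$.
The identity matrix is $\bm{I}$ and the all-ones vector is $\bm{1}$.
The average of a $2\pi$-periodic function $f$ is $\langle f\rangle$.
RHP stands for the right half plane.

\subsection{Backbone and slow links}
Consider a simple undirected graph with node set $\mV=\{1,\dots,n\}$.
If link $k$ joins nodes $i$ and $j$ with weight $a_k>0$, its Laplacian $\bm{L}_k$ is the symmetric matrix with $\bm{x}^T\bm{L}_k\bm{x}=a_k(x_i-x_j)^2$.
The links $k=1,\dots,m$ are \emph{slow}.
The links $k>m$ form the \emph{backbone}, which is assumed to connect all nodes.
Put
\[
\Lb=\ssum_{k>m}\bm{L}_k,\quad \dmin=\lambda_2(\Lb),\quad \dmax=\Big\|\ssum_k\bm{L}_k\Big\|,
\]
where $\lambda_2$ is the second smallest eigenvalue.
Throughout, $N$ is any number with $N\geq\max\{10,n,\dmax/\dmin\}$.
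In particular, $m\leq N^2/2$.

Let the columns of $\bm{U}$ be an orthonormal basis of $\bm{1}^\perp$, and set
\[
\bm{P}=\bm{U}(\bm{U}^T\Lb\bm{U})^{-1/2},\qquad \A_k=\bm{P}^T\bm{L}_k\bm{P}.
\]
Then $\sum_{k>m}\A_k=\bm{I}$ and $\|\bm{P}^T\bm{P}\|=1/\dmin$.
Each $\A_k$ is PSD of rank one.
Its norm is $a_k\reff_k$, where $\reff_k$ is the effective resistance of the backbone between the ends of link $k$.
Define
\[
\kappa=\Big\|\ssum_{k\leq m}\A_k\Big\|,\qquad \sigma^2=\Big\|\ssum_{k\leq m}\A_k^2\Big\|.
\]
For a delay-free backbone, the delay-independent test of \cite{bliman,song} is $\kappa<1$.
We allow $\kappa>1$, but require $\sigma$ to be small.
Since $\sigma^2\leq\kappa\max_{k\leq m}a_k\reff_k$, this holds when each slow link alone is sufficiently weak.
For complex $z_k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{basic}
\Big\|\ssum_{k\leq m}z_k\A_k\Big\|\leq\min\big\{\kappa\max\nolimits_k|z_k|,\ \sigma\|\bm{z}\|\big\}.
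\end{equation}
Likewise, $\|\sum_{k>m}z_k\A_k\|\leq\max_k|z_k|$.

\subsection{Consensus with random constant delays}
The protocol is that of \cite{olfati,bliman,song}, namely
\begin{equation}\label{sys}
\dot{\bm{x}}(t)=-\ssum_k\bm{L}_k\bm{x}(t-\tau_k).
\end{equation}
The next assumption is always in force.

\begin{assumption}\label{as1}
The backbone delays are fixed numbers in $[0,h]$.
The delays $\tau_1,\dots,\tau_m$ are independent, with densities $p_k$ on $(0,\infty)$ and finite means $T_1\leq\dots\leq T_m$.
They are drawn once and do not change with time.
\end{assumption}

The sum $\bm{1}^T\bm{x}(t)$ is constant for $t\geq0$.
Up to a constant congruence, the characteristic matrix of the disagreement $\bm{U}^T\bm{x}$ is $\bm{H}_1(s)$, where
\[
\bm{H}_g(s)=s\bm{P}^T\bm{P}+\sum_{k>m}e^{-s\tau_k}\A_k+g\sum_{k\leq m}e^{-s\tau_k}\A_k.
\]
By the standard theory of retarded equations \cite{hale}, \eqref{sys} \emph{reaches an average consensus} from every continuous initial history if $\det\bm{H}_1$ has no zero in the closed RHP.
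If there is a zero in the open RHP, some solution grows exponentially, and we say that \eqref{sys} \emph{diverges}.

The converse will need a second assumption, with parameters $V$, $K$ and $c$.

\begin{assumption}\label{as2}
Each $p_k$, extended by zero to $\mbR$, has total variation at most $V/T_k$.
The means lie in a union of $K$ intervals of the form $[y,2y]$.
Moreover, $N\geq1/c$ and
\begin{equation}\label{small}
\sigma^2\ln^3N\leq c,\quad h\dmax\leq c,\quad \dmin T_1\geq c^{-1}\kappa\ln^2N.
\end{equation}
\end{assumption}

Exponential delays have $V=2$, and uniform delays on $[0,2T_k]$ have $V=1$.
The three inequalities say that the slow links are weak, that the backbone is fast, and that the slow delays are long compared with the time constant of the backbone.

\section{Entropy-constrained signed Laplacian}\label{secsuff}
At a high frequency $\omega$, the phase $\omega\tau_k$ is nearly uniform.
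The cost of biasing it toward $\pi$ is measured by the Cram\'er function of the cosine of a uniform angle:
\[
\Lambda(\beta)=\ln\langle e^{\beta\cos}\rangle,\qquad
\Psi(\rho)=\sup_{\beta\geq0}\{\beta\rho-\Lambda(\beta)\},
\]
for $0\leq\rho<1$.
The function $\Lambda$ is smooth, with $0<\Lambda''\leq1$, and $\Lambda'$ maps $[0,\infty)$ onto $[0,1)$.
The supremum is attained at $\beta(\rho)=(\Lambda')^{-1}(\rho)$, and $\beta(\rho)/\rho$ is bounded on $(0,\theta]$ for each $\theta<1$.
The function $\Psi$ is continuous, increasing and convex, with $\Psi(0)=0$ and $\Psi(1^-)=\infty$.

\begin{definition}[Entropy-constrained signed Laplacian]\label{def-main}
Given nonnegative budgets $\bm{b}=(b_1,\dots,b_m)$, call $\bm{\rho}\in[0,1)^m$ \emph{admissible} if
\begin{equation}\label{adm}
\ssum_{i\leq k}\Psi(\rho_i)\leq b_k,\qquad k=1,\dots,m.
\end{equation}
The entropy-constrained signed Laplacians are the matrices $\Lb-\sum_{k\leq m}\rho_k\bm{L}_k$ with $\bm{\rho}$ admissible.
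Their index is
\[
\Gamma(\bm{b})=\max_{\bm{\rho}\ \textup{admissible}}\Big\|\ssum_{k\leq m}\rho_k\A_k\Big\|.
\]
Unless stated otherwise, $b_k=(\ln(\dmax T_k))_+$ and $\Gamma=\Gamma(\bm{b})$.
\end{definition}

Thus $\Gamma<1$ if and only if all these Laplacians are PSD with a simple zero eigenvalue.
We need five lemmas.

\begin{lemma}\label{lem-index}
We have $\rho^2\leq\Psi(\rho)\leq-\ln(1-\rho^2)$.
For all nonnegative budgets $\bm{b}$ and all $u\geq0$,
\[
\Gamma(\bm{b}+u\bm{1})\leq\Gamma(\bm{b})+\sigma\sqrt{u}.
\]
\end{lemma}

\begin{IEEEproof}
Since $e^{\Lambda(\beta)}=\sum_{l\geq0}(\beta^2/4)^l/(l!)^2\leq e^{\beta^2/4}$, we get $\Psi(\rho)\geq\rho^2$.
For the Poisson kernel $f(\phi)=(1-\rho^2)/|1-\rho e^{\upj\phi}|^2$, the Poisson formula gives $\langle f\rangle=1$, $\langle f\cos\rangle=\rho$ and $\langle f\ln f\rangle=-\ln(1-\rho^2)$.
Jensen's inequality yields $\Lambda(\beta)\geq\beta\rho-\langle f\ln f\rangle$, which is the upper bound on $\Psi$.

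Let $\bm{\rho}$ be admissible for $\bm{b}+u\bm{1}$.
If its total cost is at most $u$, set $\bm{\rho}'=\bm{0}$.
Otherwise, let $k$ be the first index with $\sum_{i\leq k}\Psi(\rho_i)>u$.
Set $\rho_i'=0$ for $i<k$ and $\rho_i'=\rho_i$ for $i>k$, and define $\rho_k'\leq\rho_k$ by $\Psi(\rho_k')=\sum_{i\leq k}\Psi(\rho_i)-u$.
In both cases $\bm{\rho}'$ is admissible for $\bm{b}$.
As $\Psi$ is superadditive, $\|\bm{\rho}-\bm{\rho}'\|^2\leq\sum_i\Psi(\rho_i-\rho_i')\leq u$.
Now apply \eqref{basic}.
\end{IEEEproof}

\begin{lemma}[{Matrix Azuma inequality \cite[Theorem 7.1]{tropp}}]\label{lem-azuma}
If $X_1,\dots,X_m$ are real martingale differences with $|X_k|\leq2$, then $\|\sum_{k\leq m}X_k\A_k\|\geq v$ has probability at most $2n\exp(-v^2/(32\sigma^2))$.
\end{lemma}

Taking real and imaginary parts gives the following consequence.
For every $l>0$ there is $C_l$ such that independent complex variables with $|z_k|\leq1$ satisfy
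\begin{equation}\label{conc}
\Big\|\ssum_{k\leq m}(z_k-\E z_k)\A_k\Big\|\leq C_l\,\sigma\sqrt{\ln N}
\end{equation}
with probability at least $1-N^{-l}$.

\begin{lemma}\label{lem-homot}
If $h\dmax<\pi/2$ and $\bm{H}_g(\upj\omega)$ is nonsingular for all $g\in[0,1]$ and $\omega\in[0,\dmax]$, then \eqref{sys} reaches an average consensus.
\end{lemma}

\begin{IEEEproof}
Suppose $\bm{H}_g(s)\bm{v}=\bm{0}$ with $\re s\geq0$, where $\bm{x}=\bm{P}\bm{v}$ has unit norm.
Then
\[
s=-\sum_{k>m}e^{-s\tau_k}\bm{x}^*\bm{L}_k\bm{x}-g\sum_{k\leq m}e^{-s\tau_k}\bm{x}^*\bm{L}_k\bm{x},
\]
so $|s|\leq\dmax$.
For $g=0$ the right side has negative real part, so $\det\bm{H}_0$ has no zero in the closed RHP.
By the hypothesis and conjugate symmetry, no $\det\bm{H}_g$ vanishes on the boundary of the right half-disc of radius $2\dmax$.
By the argument principle, the number of zeros inside does not depend on $g$.
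\end{IEEEproof}

\begin{lemma}\label{lem-convex}
If $p_k$ is convex on $(0,\infty)$, then $\E e^{-\beta\cos(\omega\tau_k)}\leq e^{\Lambda(\beta)}$ for all $\beta,\omega\geq0$.
\end{lemma}

\begin{IEEEproof}
The case $\omega=0$ is clear.
For $\omega>0$, the phase $\omega\tau_k$ modulo $2\pi$ has the convex density $f(\phi)=\omega^{-1}\sum_{l\geq0}p_k((\phi+2\pi l)/\omega)$ on $(0,2\pi)$.
The function $f(\phi)+f(2\pi-\phi)$ is convex and symmetric about $\pi$, hence nonincreasing on $(0,\pi)$.
Since $e^{-\beta\cos\phi}$ is nondecreasing there, Chebyshev's integral inequality gives the claim.
\end{IEEEproof}

The next lemma controls all frequencies at once.
Its proof reveals the binary digits of the worst frequency gradually.
The first $k$ links depend only on the leading digits, and the information in these digits limits the bias of their phases.

\begin{lemma}\label{lem-unif}
Let $\theta\in(0,1)$ and $\omega_*\geq0$.
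Suppose that
\begin{equation}\label{mgf}
\E e^{-\beta\cos(\omega\tau_k)}\leq(1+N^{-2})e^{\Lambda(\beta)}
\end{equation}
for all $k\leq m$, $\beta\geq0$ and $\omega\geq\omega_*$.
Then, with probability at least $1-N^{-2}$, every $\omega\in[\omega_*,\omega_*+\dmax]$ satisfies
\[
-\ssum_{k\leq m}\cos(\omega\tau_k)\A_k\preceq\big(\Gamma/\theta+C\sigma\sqrt{\ln N}\big)\bm{I},
\]
where $C$ depends only on $\theta$.
\end{lemma}

\begin{IEEEproof}
We discard four events, each of probability at most $N^{-3}$.

Step 1: discretization.
By Markov's inequality, we may discard the event that $\tau_k>N^5T_k$ for some $k$.
Let $l_k$ be the least integer with $2^{l_k}\geq N^6e^{b_k}$, and put
\[
\Omega_k=\omega_*+\dmax\,2^{-l_k}\{0,1,\dots,2^{l_k}\}.
\]
These grids are nested, and $\ln|\Omega_k|\leq b_k+7\ln N$.
Let $[\omega]_k$ be $\omega$ rounded down to $\Omega_k$.
Replacing $\cos(\omega\tau_k)$ by $\cos([\omega]_k\tau_k)$ changes each coefficient by at most $1/N$.
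By \eqref{basic}, it changes the matrix sum by at most $\sigma$.

For every outcome, let $W$ be the smallest $w\in\Omega_m$ that maximizes $\lambda_{\max}(-\sum_{k\leq m}\cos([w]_k\tau_k)\A_k)$, and set $Y_k=-\cos([W]_k\tau_k)$.
It remains to bound $\sum_{k\leq m}Y_k\A_k$ from above.

Step 2: predictable biases.
Let $\mF_{k-1}$ be generated by $[W]_k,\tau_1,\dots,\tau_{k-1}$, and let $\mF_m$ be generated by all the delays.
Because the grids are nested, this is a filtration and $Y_k$ is $\mF_k$-measurable.
Write
\[
\mu_k=\E[Y_k\mid\mF_{k-1}]=f_k([W]_k,\tau_1,\dots,\tau_{k-1}),
\]
where $f_k$ is measurable with values in $[-1,1]$.
Put $\rho_k=\theta(\mu_k)_+$ and $\beta_k=\beta(\rho_k)$.
By Lemma~\ref{lem-azuma}, outside a second event,
\begin{equation}\label{step2}
\sum_{k\leq m}Y_k\A_k\preceq\theta^{-1}\sum_{k\leq m}\rho_k\A_k+12\sigma\sqrt{\ln N}\,\bm{I}.
\end{equation}

Step 3: counting frequencies.
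Fix $k$ and a deterministic $w\in\Omega_k$.
For $i\leq k$, define $\beta_i^w$ like $\beta_i$, with $[w]_i$ in place of $[W]_i$ in $f_i$.
It depends only on $\tau_1,\dots,\tau_{i-1}$.
Independence and \eqref{mgf} give
\[
\E\exp\ssum_{i\leq k}\big(-\beta_i^w\cos([w]_i\tau_i)-\Lambda(\beta_i^w)\big)\leq2.
\]
By Markov's inequality and a union bound, outside a third event this exponential is at most $N^5|\Omega_k|$ for all $k$ and $w$.
Taking $w=[W]_k$, we obtain, for every $k$,
\begin{equation}\label{step3}
\ssum_{i\leq k}\big(\beta_iY_i-\Lambda(\beta_i)\big)\leq b_k+12\ln N.
\end{equation}

Step 4: the budgets.
Choose $\alpha>0$ with $\alpha\beta(\rho)\leq(\theta^{-1}-1)\rho$ on $[0,\theta]$, and put $D_i=\beta_i(Y_i-\mu_i)+\alpha\beta_i^2$.
Since $\beta_i\mu_i=\beta_i\rho_i/\theta$,
\begin{equation}\label{step4}
\beta_iY_i-\Lambda(\beta_i)\geq\Psi(\rho_i)+D_i.
\end{equation}
Hoeffding's lemma gives $\E[e^{-2\alpha D_i}\mid\mF_{i-1}]\leq1$.
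By the maximal inequality for nonnegative supermartingales, outside a fourth event we have $\sum_{i\leq k}D_i\geq-\frac{3}{2\alpha}\ln N$ for all $k$.
By \eqref{step3} and \eqref{step4}, $\bm{\rho}$ is then admissible for $\bm{b}+u\bm{1}$ with $u=(12+\frac{3}{2\alpha})\ln N$.
Lemma~\ref{lem-index} and \eqref{step2} complete the proof.
\end{IEEEproof}

\begin{theorem}\label{thm-suff}
For every $\varepsilon\in(0,1)$ there is $c>0$, depending only on $\varepsilon$, with the following property.
Suppose that all $p_k$ are convex on $(0,\infty)$, that $\sigma^2\ln N\leq c$, and that $h\dmax\leq c$.
If $\Gamma\leq1-\varepsilon$, then \eqref{sys} reaches an average consensus with probability at least $1-1/N$.
\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem-convex}, we can apply Lemma~\ref{lem-unif} with $\omega_*=0$ and $\theta=1-\varepsilon/2$.
Note that $\Gamma/\theta\leq1-\varepsilon/2$.
On the resulting event, for $g\in[0,1]$ and $\omega\in[0,\dmax]$, the Hermitian part of $\bm{H}_g(\upj\omega)$ is at least
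\[
\big(\cos c-1+\varepsilon/2-C\sqrt{c}\,\big)\bm{I}.
\]
This is positive definite for small $c$, so Lemma~\ref{lem-homot} applies.
\end{IEEEproof}

Theorem~\ref{thm-suff} covers exponential delays and their mixtures, and puts no restriction on the means.
By \eqref{basic} and Lemma~\ref{lem-index},
\[
\Gamma\leq\min\{\kappa,\ \sigma\sqrt{b_m}\}.
\]
Hence, under its hypotheses, mean delays up to $\dmax^{-1}\exp((1-\varepsilon)^2/\sigma^2)$ are tolerated even if the worst-case test fails.
Also, $\Gamma\to\kappa$ as $T_1\to\infty$, so the delay-independent test of \cite{bliman,song} is the limit of infinite budgets.

\section{Loss of consensusability}\label{secnec}
An indefinite Hermitian part does not by itself imply instability.
To prove the converse, we first show that a prescribed pattern $\bm{\rho}$ that respects slightly reduced budgets is realized at some frequency.
We then show that this forces a characteristic root nearby.
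Write $\hat p_k(\zeta)=\E e^{-\zeta\tau_k}$ and
\[
\bm{S}(\zeta)=\ssum_{k\leq m}\rho_k\hat p_k(\zeta)\A_k.
\]
We use repeatedly that an integrable $f$ of total variation $\textup{TV}(f)$ satisfies, by integration by parts,
\begin{equation}\label{osc}
\Big|\int_{\mbR}f(\tau)e^{\upj y\tau}d\tau\Big|\leq\textup{TV}(f)/|y|.
\end{equation}

\begin{lemma}\label{lem-real}
For all $\theta\in(0,1)$ and $V>0$ there is $C_0$ with the following property.
Suppose that $\textup{TV}(p_k)\leq V/T_k$, that $\bm{\rho}\in[0,\theta]^m$, and that
\begin{equation}\label{slack}
\ssum_{i\leq k}\Psi(\rho_i)\leq\theta\,(b_k-C_0\ln N)_+
\end{equation}
for all $k\leq m$.
Let $\omega_0\geq\dmax N^{-2}$ and $\zeta_*>0$.
With probability at least $1-C_0N^{-3}$, some $\omega\in[\omega_0,2\omega_0]$ satisfies
\begin{multline}\label{real}
\Big\|\ssum_{k\leq m}e^{-(\upj\omega+\zeta)\tau_k}\A_k+\bm{S}(\zeta)\Big\|\\
\leq C_0\Big(\sigma\sqrt{\ln N}+\frac{\kappa}{\omega_0T_1}\Big)
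\end{multline}
for all complex $\zeta$ with $|\zeta-\zeta_*|\leq\zeta_*/2$.
\end{lemma}

\begin{IEEEproof}
Here $C$ and $O(\cdot)$ depend only on $\theta$ and $V$.
By enlarging $C_0$, we may assume that $N$ exceeds any such constant.
Choose $\nu\in(0,1]$ with $\nu\beta(\rho)^2/2\leq(\theta^{-1}-1)\rho^2$ on $[0,\theta]$, and take $C_0\geq12+6/\nu$.
Call $k$ \emph{active} if $\rho_k>0$.
For active $k$, \eqref{slack} gives $b_k=\ln(\dmax T_k)>C_0\ln N$, and so $\omega_0T_k\geq N^{10}$.

Step 1: change of measure.
Let $\beta_k=\beta(\rho_k)$ and
\[
g_k(\phi)=e^{-\beta_k\cos\phi-\Lambda(\beta_k)}=\ssum_{q\in\mathbb{Z}}g_{k,q}e^{\upj q\phi}.
\]
Then $g_{k,0}=1$ and $g_{k,1}=-\rho_k$, and $g_k\equiv1$ for inactive $k$.
Expanding the exponential shows that
\begin{equation}\label{four}
\ssum_q2^{|q|}|g_{k,q}|\leq e^{2\beta_k}\leq C.
\end{equation}
The Fourier coefficients of $g_k^{1+\nu}$ obey a bound of the same form.
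For $\omega\in[\omega_0,2\omega_0]$, \eqref{osc} therefore gives
\begin{equation}\label{means}
\E\,g_k(\omega\tau_k)^r=(1+O(N^{-10}))\langle g_k^r\rangle,\quad r\in\{1,1+\nu\}.
\end{equation}
Put $G_k(\omega)=\prod_{i\leq k}g_i(\omega\tau_i)$.
Let $Q_\omega$ be the probability measure with density $G_m(\omega)/\E G_m(\omega)$, and write $\E_\omega$ for its expectation.
The delays remain independent under $Q_\omega$.

Let $\mathcal{A}_\omega$ be the event that \eqref{real} holds on the whole disc and that
\begin{equation}\label{trunc}
G_k(\omega)\leq\dmax T_kN^{-12}\quad\textup{for all active }k.
\end{equation}

Step 2: $Q_\omega(\mathcal{A}_\omega)\geq1-CN^{-3}$.
Since $\Lambda''\leq1$,
\[
\ln\langle g_i^{1+\nu}\rangle\leq\nu\Psi(\rho_i)+\nu^2\beta_i^2/2\leq\nu\Psi(\rho_i)/\theta.
\]
By \eqref{slack} and \eqref{means}, $\E_\omega G_k(\omega)^\nu\leq2(\dmax T_kN^{-C_0})^\nu$ for active $k$.
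By Markov's inequality, \eqref{trunc} fails with $Q_\omega$-probability at most $2mN^{-6}$.

On the disc, $e^{-\zeta\tau}p_k(\tau)$ has total variation at most $\textup{TV}(p_k)+\|p_k\|_\infty|\zeta|/\re\zeta\leq3V/T_k$.
Insert the Fourier series of $g_k$, and apply \eqref{osc} to all terms with $q\neq1$.
Dividing by $\E g_k(\omega\tau_k)=1+O(1/(\omega_0T_k))$ when $k$ is active, we get for every $k$
\[
\E_\omega e^{-(\upj\omega+\zeta)\tau_k}=-\rho_k\hat p_k(\zeta)+O\big(1/(\omega_0T_k)\big).
\]
By \eqref{basic}, these errors contribute at most $C\kappa/(\omega_0T_1)$.
Apply \eqref{conc} under $Q_\omega$, with $l=5$, at the $O(N^2)$ points of a $\zeta_*/N$-net of the disc.
On the disc, $e^{-\zeta\tau}$ and $\hat p_k(\zeta)$ are Lipschitz in $\zeta$ with constant $1/\zeta_*$.
By \eqref{basic}, passing from the net to the disc costs at most $2\sigma$.
This proves the claim when $C_0$ is large enough.

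Step 3: second moment.
Define
\[
Z=\frac{1}{\omega_0}\int_{\omega_0}^{2\omega_0}G_m(\omega)1_{\mathcal{A}_\omega}\,d\omega.
\]
By \eqref{means} and Step 2, $\E Z\geq1-CN^{-3}$.
Let $\mathcal{B}_k$ be the set of $(\omega,\omega')\in[\omega_0,2\omega_0]^2$ such that
\[
|q\omega+q'\omega'|<2^{-|q|-|q'|}N^5/T_k
\]
for some integers $(q,q')\neq(0,0)$.
Its relative area is at most $18N^5/(\omega_0T_k)\leq18N^7/(\dmax T_k)$.
Outside $\mathcal{B}_k$, \eqref{osc} and \eqref{four} give
\begin{equation}\label{pair}
\E\,g_k(\omega\tau_k)g_k(\omega'\tau_k)\leq1+CN^{-5}.
\end{equation}

If $(\omega,\omega')$ lies in no $\mathcal{B}_k$ with $k$ active, then $\E G_m(\omega)G_m(\omega')\leq1+CN^{-3}$.
Otherwise, let $k$ be the largest active index with $(\omega,\omega')\in\mathcal{B}_k$.
By \eqref{trunc}, $G_m(\omega)1_{\mathcal{A}_\omega}G_m(\omega')$ is at most
\[
\dmax T_kN^{-12}\,G_k(\omega')\prod\nolimits_{i>k}g_i(\omega\tau_i)g_i(\omega'\tau_i).
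\]
By independence, \eqref{means} and \eqref{pair}, its expectation is at most $2\dmax T_kN^{-12}$.
Integrating over the square gives
\[
\E Z^2\leq1+CN^{-3}+36mN^{-5}.
\]
Hence $Z>0$ with probability at least $(\E Z)^2/\E Z^2\geq1-CN^{-3}$.
When $Z>0$, some $\mathcal{A}_\omega$ occurs.
\end{IEEEproof}

The error in \eqref{real} is not Hermitian, and $\bm{S}$ may have many eigenvalues close to its largest one.
The following lemma produces a root without any spectral gap.

\begin{lemma}\label{lem-root}
For every $\gamma\in(0,1]$ there is $c_\gamma>0$ with the following property.
Let $\bm{M}_0$ and $\bm{M}$ be square matrix functions of order at most $N$, analytic near the closed unit disc.
Suppose that $\bm{M}_0(0)$ is singular and that, for $|w|\leq1$ and all unit vectors $\bm{x}$,
\begin{gather*}
\gamma|\im w|\leq\|\bm{M}_0(w)\bm{x}\|\leq3,\\
\|\bm{M}(w)-\bm{M}_0(w)\|\leq c_\gamma/\ln N.
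\end{gather*}
Then $\det\bm{M}$ has a zero in the open unit disc.
\end{lemma}

\begin{IEEEproof}
Take $c_\gamma\leq\gamma/16$, put $\delta=c_\gamma/\ln N$, and suppose that there is no zero.
Since $\|\bm{M}\|\leq4$, the harmonic function $\psi=-\ln|\det(\bm{M}/4)|$ satisfies $\psi\geq\ln(4\|\bm{M}^{-1}\|)\geq0$.
All singular values of $\bm{M}(\upj/2)$ are at least $\gamma/4$, so $\psi(\upj/2)\leq N\ln(16/\gamma)$.
By Harnack's inequality, $\psi\leq9N\ln(16/\gamma)$ on $|w|\leq1/2$.

Let $y=4\delta/\gamma\leq1/4$.
On the rectangle $|\re w|\leq1/4$, $|\im w|\leq y$, consider the subharmonic function
\[
\chi(w)=\ln\big(3\delta\|\bm{M}(w)^{-1}\|\big)-\re\cosh(w/y).
\]
On the horizontal sides, $\|\bm{M}^{-1}\|\leq1/(3\delta)$ and $\re\cosh(w/y)>0$, so $\chi\leq0$.
On the vertical sides,
\[
\chi\leq9N\ln(16/\gamma)-\tfrac14N^{\gamma/(16c_\gamma)},
\]
which is negative for all $N\geq10$ if $c_\gamma$ is small.
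By the maximum principle, $\chi(0)\leq0$.
Thus $\|\bm{M}(0)^{-1}\|\leq e/(3\delta)<1/\delta$.
But a unit null vector $\bm{x}$ of $\bm{M}_0(0)$ satisfies $\|\bm{M}(0)\bm{x}\|\leq\delta$, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm-nec}
For all $\varepsilon\in(0,1)$, $V$ and $K$ there is $c>0$, depending only on these three numbers, with the following property.
If Assumption~\ref{as2} holds and $\Gamma\geq1+\varepsilon$, then \eqref{sys} diverges with probability at least $1-1/N$.
\end{theorem}

\begin{IEEEproof}
Constants $C$ depend only on $\varepsilon$, $V$ and $K$.
Let $\theta=1/(1+\varepsilon/8)$, and take $C_0$ from Lemma~\ref{lem-real}.

Step 1: choice of the pattern.
For small $c$, Lemma~\ref{lem-index} shows that the budgets $(b_k-C_0\ln N)_+$ have index at least $1+3\varepsilon/4\geq(1+\varepsilon/2)/\theta$.
Multiply a maximizer by a factor at most $\theta$, so as to obtain $\bm{\rho}\in[0,\theta]^m$ with $\|\bm{S}(0)\|=1+\varepsilon/2$.
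By convexity of $\Psi$, it satisfies \eqref{slack}.

Step 2: choice of the growth rate.
For real $\zeta\geq0$, the function $\ell(\zeta)=\|\bm{S}(\zeta)\|$ decreases continuously to zero.
Choose $\zeta_0$ with $\ell(\zeta_0)=1$, and put $\zeta_l=2^{-l}\zeta_0$.
Then
\begin{equation}\label{tele}
\ssum_{l\geq1}\big(\ell(\zeta_l)-\ell(2\zeta_l)\big)=\varepsilon/2.
\end{equation}
Since $1-\zeta T_k\leq\hat p_k(\zeta)\leq V/(\zeta T_k)$, the $l$-th term is at most $2\max_k\min\{2\zeta_lT_k,V/(\zeta_lT_k)\}$.
The means in one interval $[y,2y]$ contribute at most $2\min\{4\zeta_ly,V/(\zeta_ly)\}$ to this maximum.
As a sequence in $l$, this bound decays geometrically on both sides of a peak of height at most $4\sqrt{V}$.
There are only $K$ intervals, so after removing at most $C$ terms from \eqref{tele}, the rest sum to at most $\varepsilon/4$.
Some term is therefore at least $2\eta$, where $\eta\in(0,1)$ depends only on $\varepsilon$, $V$ and $K$.

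Let $\zeta_*$ be the corresponding $\zeta_l$, and divide $\bm{\rho}$ by $\ell(\zeta_*)\in[1,2]$.
Then \eqref{slack} still holds, and now
\begin{equation}\label{drop}
\|\bm{S}(0)\|\leq2,\quad\|\bm{S}(\zeta_*)\|=1,\quad\|\bm{S}(2\zeta_*)\|\leq1-\eta.
\end{equation}

Step 3: the comparison matrix.
For $|w|\leq1$, put $\zeta=\zeta_*(1+\eta w/10)$ and $\bm{M}_0(w)=\bm{I}-\bm{S}(\zeta)$.
Then $\|\bm{M}_0\|\leq3$, and $\bm{M}_0(0)$ is singular because $\bm{S}(\zeta_*)$ is PSD with norm one.
For a unit vector $\bm{x}$, the function $f(\zeta)=\bm{x}^*\bm{S}(\zeta)\bm{x}$ is the Laplace transform of a positive measure of mass at most 2.
Write $r=\re\zeta\in[0.9\zeta_*,1.1\zeta_*]$ and $v=|\im\zeta|/\zeta_*\leq\eta/10$.

If $f(r)\leq1-\eta/2$, then $|1-f(\zeta)|\geq\eta/2$.
Otherwise, convexity of $f$ on the real axis and \eqref{drop} give $-f'(r)\geq0.45\eta/\zeta_*$.
Using $\sin y\geq y-y^3/6$ for $y\geq0$, and $\tau^3e^{-r\tau}\leq2/\zeta_*^3$, we get
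\[
|\im f(\zeta)|\geq0.45\eta v-v^3\geq\eta v/3.
\]
In both cases $\|\bm{M}_0(w)\bm{x}\|\geq|1-f(\zeta)|\geq\gamma|\im w|$, with $\gamma=\eta^2/30$.

Step 4: the root.
Let $\omega_0=\sqrt{c}\,\dmin/\ln N$.
Since $c\geq1/N$, $\dmin\geq\dmax/N$ and $\ln N\leq\sqrt{N}$, we have $\omega_0\geq\dmax N^{-2}$.
Lemma~\ref{lem-real} supplies a frequency $\omega$ with probability at least $1-C_0N^{-3}\geq1-1/N$.
By \eqref{small}, the right side of \eqref{real} is at most $C\sqrt{c}/\ln N$.

From \eqref{drop}, $\zeta_*\leq2V/T_1$.
As $\kappa\geq\Gamma>1$, \eqref{small} gives $\zeta_*\leq C\omega_0$.
Hence $s=\upj\omega+\zeta$ satisfies $|s|\leq C\omega_0$, and
\[
\Big\|s\bm{P}^T\bm{P}+\sum_{k>m}e^{-s\tau_k}\A_k-\bm{I}\Big\|\leq|s|\Big(\frac1{\dmin}+h\Big)\leq\frac{C\sqrt{c}}{\ln N}.
\]
So $\bm{M}(w)=\bm{H}_1(\upj\omega+\zeta)$ is within $C\sqrt{c}/\ln N$ of $\bm{M}_0(w)$ on the unit disc.
For small $c$, Lemma~\ref{lem-root} gives a zero of $\det\bm{H}_1$ with real part at least $0.9\zeta_*>0$.
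\end{IEEEproof}

Where both theorems apply, they describe the role of a slow link as follows.
\begin{enumerate}
\item Its effective weight is $-\rho_ka_k$, between the value $0$ of an absent link and the worst-case value $-a_k$.
\item Links compete for the budget. A fixed fraction $\rho$ of full antagonism can be given to only about $\ln(\dmax T)/\Psi(\rho)$ links of mean delay at most $T$.
\item A slower link may use budget left by faster ones, but a faster link cannot use the additional budget of slower ones.
\end{enumerate}

\begin{remark}
The averaged equation cannot detect this instability.
For convex densities, the proof of Lemma~\ref{lem-convex} also gives $\E\cos(\omega\tau_k)\geq0$.
If $h\dmax<\pi/2$, the proof of Lemma~\ref{lem-homot} then shows that $\det\E\bm{H}_1(s)$ has no zero in the closed RHP, whatever the means.
\end{remark}

\begin{remark}
The theorems concern stability for most delay profiles.
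They certify neither a particular profile nor a convergence speed.
Smallness of $\sigma$ excludes bounded-degree networks with comparable link weights.
The number $K$ enters only through Step 2 above, and we do not know whether $c$ can be chosen independently of it.
\end{remark}

\section{Critical delay}\label{seccrit}
\subsection{Analysis based on a common delay law}
When all means are equal, only the last constraint in \eqref{adm} matters.
Define
\[
J(y)=\inf\Big\{\sum_{k\leq m}\Psi(\rho_k):\ \Big\|\sum_{k\leq m}\rho_k\A_k\Big\|\geq y\Big\},
\]
where $\bm{\rho}\in[0,1)^m$ and $\inf\emptyset=\infty$.
Thus $J(1)$ is the least cost at which the signed Laplacian loses definiteness on $\bm{1}^\perp$.
In this setting, convexity of the density can be replaced by a scalar gain-margin condition.

\begin{theorem}\label{thm-crit}
For all $\varepsilon\in(0,1)$ and $V$ there is $c>0$ with the following property.
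Let $\tau_k=T\xi_k$, where the $\xi_k$ are independent with a common density $p$ of mean one, and let Assumption~\ref{as2} hold with $K=1$.
Suppose that $p$ is convex on $(0,\infty)$, or that its Laplace transform satisfies
\begin{equation}\label{margin}
|1+y\,\hat p(\upj\omega)|\geq\varepsilon\quad\textup{for all }y\in[0,\kappa],\ \omega\in\mbR.
\end{equation}
Let $b=(\ln(\dmax T))_+$.
With probability at least $1-1/N$, system \eqref{sys} reaches an average consensus if $b<J(1-\varepsilon)$, and diverges if $b>J(1+\varepsilon)$.
\end{theorem}

\begin{IEEEproof}
The two conditions on $b$ imply $\Gamma\leq1-\varepsilon$ and $\Gamma\geq1+\varepsilon$, respectively.
By Theorems~\ref{thm-suff} and~\ref{thm-nec}, it remains to prove consensus under \eqref{margin}.
We check Lemma~\ref{lem-homot}, with $\omega_*=2\pi VN^2/T$.

Case 1: $\omega\geq\omega_*$.
A Riemann sum of $p_k$ with step $2\pi/\omega$ differs from one by at most $2\pi V/(\omega T)\leq N^{-2}$.
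So the density of $\omega\tau_k$ modulo $2\pi$ is at most $(1+N^{-2})/(2\pi)$, and \eqref{mgf} holds.
The proof of Theorem~\ref{thm-suff} covers these frequencies, with failure probability at most $N^{-2}$.

Case 2: $\omega\leq\omega_*$.
Put $\A=\sum_{k\leq m}\A_k$.
Apply \eqref{conc} with $l=11$ on a grid of mesh $N^{-6}/T$, which has $O(N^8)$ points.
Interpolate by \eqref{basic} on the event $\max_{k\leq m}\tau_k\leq N^5T$.
With probability at least $1-CN^{-3}$, all $\omega\in[0,\omega_*]$ then satisfy
\[
\Big\|\ssum_{k\leq m}e^{-\upj\omega\tau_k}\A_k-\hat p(\upj\omega T)\A\Big\|\leq C\sqrt{c}.
\]
If $\omega T\geq4V\kappa$, then $\|\hat p(\upj\omega T)\A\|\leq1/4$ by \eqref{osc}.
For $\omega\leq\dmax$ and small $c$, the Hermitian part of $\bm{H}_g(\upj\omega)$ is then positive definite.
Otherwise $\omega\leq4Vc\dmin$ by \eqref{small}, so $\bm{H}_g(\upj\omega)$ is within $C\sqrt{c}$ of $\bm{I}+g\hat p(\upj\omega T)\A$.
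This matrix is normal, and its singular values are at least $\varepsilon$ by \eqref{margin}.
Hence $\bm{H}_g(\upj\omega)$ is nonsingular for small $c$.
\end{IEEEproof}

\begin{remark}\label{rem-unif}
For the uniform law on $[0,2]$, $\hat p(\upj\omega)=e^{-\upj\omega}\sin(\omega)/\omega$.
This is real only when it equals 0 or 1, and it tends to zero at infinity.
So \eqref{margin} holds for all $\varepsilon$ below a positive number that depends only on an upper bound for $\kappa$.
Theorem~\ref{thm-crit} then describes all but a fraction $1/N$, by volume, of the delay profiles in $[0,2T]^m$.
\end{remark}

\subsection{Analysis based on effective resistance}
For disjoint nonempty $\mV_a,\mV_b\subset\mV$, let $\reff(\mV_a,\mV_b)$ be the extended effective resistance \cite{reff} of the backbone.
Its reciprocal is the minimum of $\bm{x}^T\Lb\bm{x}$ over vectors equal to 1 on $\mV_a$ and 0 on $\mV_b$.
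Let $w(\mV_a,\mV_b)=(\sum a_k^2)^{1/2}$, where the sum is over the slow links between the two sets, and put
\[
\Xi=\max_{\mV_a,\mV_b}\ w(\mV_a,\mV_b)\,\reff(\mV_a,\mV_b).
\]

\begin{theorem}\label{thm-reff}
We have $\Gamma\leq14\,\Xi\sqrt{b_m}$, and $J(y)\geq y^2/(14\,\Xi)^2$ for $y>0$.
Conversely, suppose that a pair attaining $\Xi$ satisfies $w^2\reff\geq\sqrt2\,ya_k$ for each slow link $k$ between its two sets.
Then $J(y)\leq2y^2/\Xi^2$.
\end{theorem}

\begin{IEEEproof}
Fix a real $\bm{x}$ with $\bm{x}^T\Lb\bm{x}=1$.
Let $I_k$ be the closed interval between the values of $\bm{x}$ at the ends of link $k$, and let $|I_k|$ be its length.
Define $f\geq0$ by $f^2=\sum_{k>m}a_k|I_k|1_{I_k}$.
Then $\int f^2=1$.
Also $f>0$ on $[\min_ix_i,\max_ix_i]$, because the backbone is connected.

For $u<v$ in this range, take $\mV_a=\{i:x_i\geq v\}$ and $\mV_b=\{i:x_i\leq u\}$.
Let $R=\int_u^vf^{-2}$, and define $\chi$ by $\chi(u)=0$ and $\chi'=1_{[u,v]}/(Rf^2)$.
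The vector $(\chi(x_i))_i$ equals 1 on $\mV_a$ and 0 on $\mV_b$.
By the Cauchy--Schwarz inequality, its backbone energy is at most $\int f^2\chi'^2=1/R$.
With $\bar f(u,v)$ the average of $f$ on $[u,v]$, Jensen's inequality gives
\[
\reff(\mV_a,\mV_b)\geq R\geq(v-u)/\bar f(u,v)^2.
\]
Therefore
\[
(v-u)^2\ssum_{k\leq m:\ I_k\supseteq[u,v]}a_k^2\leq\Xi^2\bar f(u,v)^4.
\]
Integrate over $u<v$.
The left side becomes $\frac1{12}\sum_{k\leq m}a_k^2|I_k|^4$.
On the right, $\bar f(u,v)^4\leq(M^+f(u))^2(M^-f(v))^2$, where $M^\pm$ are the one-sided Hardy--Littlewood maximal operators.
Each has norm at most 2 on $L^2(\mbR)$ \cite{hl}.
Thus $\sum_{k\leq m}(\bm{x}^T\bm{L}_k\bm{x})^2\leq192\,\Xi^2$.
It follows that $\|\sum_{k\leq m}\rho_k\A_k\|\leq14\,\Xi\|\bm{\rho}\|$.
The first two claims follow from $\Psi(\rho)\geq\rho^2$.

For the last claim, put $\rho_k=ya_k/(w^2\reff)\leq1/\sqrt2$ on the slow links between the two sets, and $\rho_k=0$ elsewhere.
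The vector that minimizes the backbone energy for this pair shows that $\|\sum_{k\leq m}\rho_k\A_k\|\geq\reff\sum_{k\leq m}\rho_ka_k=y$.
By Lemma~\ref{lem-index}, the cost is at most $2\|\bm{\rho}\|^2=2y^2/\Xi^2$.
\end{IEEEproof}

The worst-case test requires the effective conductance between two sets to exceed the \emph{sum} of the slow weights between them.
Under the hypotheses of Theorem~\ref{thm-suff}, it is enough that every such conductance exceeds a constant multiple of their \emph{root sum of squares}, times $\sqrt{b_m}$.

\section{Analytical examples}\label{seccase}
\subsection{Regular networks}
\begin{corollary}\label{cor-reg}
Consider $d$-regular networks with unit weights, where $n\to\infty$ and $d/\ln^3n\to\infty$.
Let the backbone be delay-free and $d_{\textup{b}}$-regular, with $d_{\textup{b}}/d\to q\in(0,1/2)$ and $\dmin/d_{\textup{b}}\to1$.
Let the slow delays be independent, and either all exponential with mean $T$ or all uniform on $[0,2T]$, where $T=T(n)\geq1$.
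Put
\[
\alpha_*(q)=(1-q)\,\Psi\Big(\frac{q}{1-q}\Big).
\]
The probability of average consensus tends to one if $\limsup(\ln T)/d<\alpha_*(q)$.
The probability of divergence tends to one if $\liminf(\ln T)/d>\alpha_*(q)$.
\end{corollary}

\begin{IEEEproof}
We have $\dmax\leq2d$, $\kappa=O(1)$ and $\reff_k\leq2/\dmin$, so $\sigma^2=O(1/d)$.
For every $c>0$, Assumption~\ref{as2} therefore holds eventually, with $N=n$.
By Theorem~\ref{thm-crit} and Remark~\ref{rem-unif}, it suffices to show that, for fixed $y$ near one,
\[
J(y)/d\to(1-q)\Psi(yq/(1-q)).
\]

Write $d_{\textup{s}}=d-d_{\textup{b}}$.
Put $\rho_k=yd_{\textup{b}}/d_{\textup{s}}$ on the slow links of one agent and zero elsewhere.
Testing with the indicator of that agent gives $J(y)\leq d_{\textup{s}}\Psi(yd_{\textup{b}}/d_{\textup{s}})$.

Conversely, a minimizer satisfies $\|\sum_{k\leq m}\rho_k\bm{L}_k\|\geq y\dmin$ and $\|\bm{\rho}\|^2\leq J(y)=O(d)$.
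The off-diagonal part of this matrix has Frobenius norm $\sqrt2\|\bm{\rho}\|=O(\sqrt d)$.
So the $\rho_k$ at some agent sum to at least $y\dmin-O(\sqrt d)$.
By Jensen's inequality, $J(y)\geq d_{\textup{s}}\Psi((y\dmin-O(\sqrt d))/d_{\textup{s}})$.
\end{IEEEproof}

\subsection{A complete network with one or two delay scales}
Let $n\equiv1\pmod 3$ be prime, and take the complete graph on the residues modulo $n$, with unit weights.
Assign each link $(i,j)$ to one of three classes, according to the multiplicative coset of $i-j$ modulo the nonzero cubes.
Each class is $(n-1)/3$-regular.
By the Gauss sum bound, its nontrivial adjacency eigenvalues are $O(\sqrt n)$.
Let one class be a delay-free backbone.

\subsubsection{One scale}
Once all slow delays exceed $\pi/n$, the delay-embedded signed Laplacian of \cite{song} has negative diagonal entries, so that test is inconclusive.
If the slow delays all equal $T$, each eigenvalue $\lambda=n/3+O(\sqrt n)$ of $\Lb$ gives a mode $\dot z=-\lambda z-(n-\lambda)z(t-T)$.
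This mode is unstable for
\[
T>\frac{\arccos(-\lambda/(n-\lambda))}{\sqrt{n^2-2n\lambda}}\sim\frac{2\pi}{\sqrt3\,n}\approx\frac{3.63}{n}.
\]
If the delays are instead independent and exponential or uniform, Corollary~\ref{cor-reg} puts the transition at
\[
\ln T\sim\tfrac23\Psi(\tfrac12)\,n\approx0.179\,n.
\]

\subsubsection{Two scales}
Give the two slow classes exponential delays with means $e^{\alpha_1n/3}$ and $e^{\alpha_2n/3}$, where $0<\alpha_1\leq\alpha_2$.
The single-agent test vector and the Frobenius bound in the last proof show that $\Gamma$ tends to the maximum of $\rho_1+\rho_2$ subject to $\Psi(\rho_1)\leq\alpha_1$ and $\Psi(\rho_1)+\Psi(\rho_2)\leq\alpha_2$.
As $\Psi^{-1}$ is concave, this limit is
\[
\begin{cases}
2\Psi^{-1}(\alpha_2/2),&\alpha_2\leq2\alpha_1,\\
\Psi^{-1}(\alpha_1)+\Psi^{-1}(\alpha_2-\alpha_1),&\alpha_2>2\alpha_1.
\end{cases}
\]
By Theorems~\ref{thm-suff} and~\ref{thm-nec}, the probability of consensus tends to one if the limit is below one, and to zero if it is above one.
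In the first regime, the threshold depends on the larger mean alone.

\section{Conclusion}\label{secconclu}
For a fast connected backbone and many weak links with independent long delays, consensusability is governed by signed Laplacians whose negative weights obey logarithmic entropy budgets.
The criterion is asymptotically necessary and sufficient for convex densities of bounded variation on boundedly many scales.
It recovers the worst-case signed Laplacian in the limit of infinite delays, and it shows that typical heterogeneous delays may have to be exponentially long before consensus is lost.

\end{document}
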